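# A Rényi parameter that runs with scale: The cost of turning one multifractal into another

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask into how many pieces a measure must be cut if the pieces, each moved by a map that increases no distance, are to reproduce a second measure down to a resolution $l$. For arbitrary probability measures on a cube, taken in many independent copies, we determine the logarithm of this number per copy to leading order in $\log(1/l)$. It is the largest increase of a Rényi entropy whose parameter depends on the scale and moves monotonically towards 1 as the scale decreases. We deduce that generalized averages of Rényi dimensions are the only dimensions of measures that are additive, are normalized, and increase by no more than the exponent of the number of pieces. For self-similar measures with the open set condition, one copy and constant parameters suffice. For self-affine measures constant parameters fail already in the plane, and no fixed number of jumps of the parameter suffices in all dimensions.

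## I. Introduction

Multifractals have been described in thermodynamic language for forty years. Their box probabilities define a partition function, Rényi's parameter $q$ acts as an inverse temperature, and the growth rates of Rényi's entropies are the generalized dimensions $\mathcal D_q$ [2,3]. Jizba and Arimitsu [1] sought an information-theoretic basis for this description. They asked what $q$ means and whether the $\mathcal D_q$ characterize a multifractal completely, noting that their reconstruction argument does not readily extend to multifractals. They also proposed relating $q$ to the renormalization group. We approach these questions as thermodynamics does [4]: we fix a class of processes and look for the entropies that govern it. Our process is to cut a measure into pieces and move each piece without stretching it.

Without geometry, this kind of problem is well understood. Rényi entropies govern catalytic and many-copy majorization [5], and mixtures of Rényi quantities exhaust the additive monotone ones [6]. There are related results for random vectors [7] and for conditional entropies [8]. In geometry, dimension inequalities are known to yield Lipschitz surjections between sets, and to confine reasonable dimensions of sets between the Hausdorff and upper box dimensions [9]. We know of no earlier formula for the cost of converting one general measure into another, and of no axiomatic characterization of Rényi dimensions on all measures. The difficulty is that one map must respect the box probabilities at all scales at once.

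In Section II we introduce entropies with a scale-dependent parameter. They are built from mixed norms [10], which also occur in Arimoto's conditional entropy [11], in generalized random energy models [12], and in self-affine dimension theory [13]. In Section III we state the main theorem: for arbitrary measures taken in many copies, these entropies give the cost of conversion to leading order.

Section IV draws the consequences. We characterize Rényi dimensions by three axioms. We then show that the $\mathcal D_q$ determine the cost for self-similar measures with the open set condition, but not for self-affine measures. Section V contains final remarks. The construction behind the main theorem is given in four appendices.

## II. Rényi's entropy with a running parameter

Logarithms are to base 2, and distances are measured in the maximum norm.

### A. Cascades and nested norms

A *cascade* $P$ of depth $m$ is a probability space with finite partitions of levels $0,1,\dots,m$, each refining the one before. Level 0 is trivial, null cells are discarded, and the cells of level $m$ are the *leaves*. Products of cascades are formed level by level. A probability measure $\mu$ with bounded support in $\mathbb R^d$ defines a cascade of any depth $N$, whose level $t\ge1$ consists of the dyadic cubes of side $2^{-t}$.

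A *running order* is a pair $(\beta,\rho)$, where $\beta\le1$, $\beta\ne0$, and $\rho$ is a probability vector on $\{0,\dots,m\}$. It assigns to level $s\ge1$ the parameter $q_s\in(0,\infty]$ given by

$$\frac1{q_s}=1-\beta\sum_{t\ge s}\rho_t .\tag{2.1}$$

Thus either $q_1\le\dots\le q_m\le1$ or $q_1\ge\dots\ge q_m\ge1$. The parameter jumps at the atoms of $\rho$.

Put $Z(C)=P(C)$ for a leaf $C$. For a cell $C$ of level $s-1$ put

$$Z(C)=\Big(\sum_{C'\subset C}Z(C')^{q_s}\Big)^{1/q_s},\tag{2.2}$$

where $C'$ runs over cells of level $s$, and $q_s=\infty$ means a maximum. Writing $\|P\|$ for the value of $Z$ at level 0, we define

$$\mathcal I_{\beta,\rho}(P)=-\frac1\beta\log\|P\|.\tag{2.3}$$

If $\rho$ is concentrated at level $t$, this is the ordinary Rényi entropy $(1-q)^{-1}\log\sum_C P(C)^q$ of that level, with $q=1/(1-\beta)$. For a measure we denote it by $\mathcal I_q(\mu;t)$ and extend it by continuity to $0\le q\le\infty$. The generalized dimension is $\mathcal D_q(\mu)=\lim_t\mathcal I_q(\mu;t)/t$, when the limit exists.

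### B. Some observations about the running entropy

**(a)** For a distribution $Q$ on the leaves, let $H_s(Q)$ be its Shannon entropy at level $s$. Let $H_\rho=\sum_s\rho_sH_s$, and let $D(Q\|P)$ be the relative entropy. Applying Gibbs's variational principle at each step of (2.2) gives

$$\log\|P\|=\max_Q\Big[\mathbb E_Q\log P+\sum_{s=1}^m\frac{H_s(Q)-H_{s-1}(Q)}{q_s}\Big]=\max_Q\big[-D(Q\|P)-\beta H_\rho(Q)\big].$$

Hence

$$\mathcal I_{\beta,\rho}(P)=\begin{cases}\max_Q\,[H_\rho(Q)+D(Q\|P)/\beta],&\beta<0,\\ \min_Q\,[H_\rho(Q)+D(Q\|P)/\beta],&\beta>0.\end{cases}\tag{2.4}$$

In particular $0\le\mathcal I_{\beta,\rho}\le\max H_\rho$, and replacing $\rho$ by $\rho'$ changes the entropy by at most $\max|H_\rho-H_{\rho'}|$. By (2.2), levels not charged by $\rho$ may be deleted.

**(b)** The norm is multiplicative, so $\mathcal I_{\beta,\rho}$ is additive on products. If each level records one further independent sample from a distribution $p$, then

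$$\mathcal I_{\beta,\rho}(P)=\sum_{s=1}^m\Big(\sum_{t\ge s}\rho_t\Big)\,\mathcal I_{q_s}(p).\tag{2.5}$$

**(c)** Suppose that $\pi$ is a coupling of $P$ and $P'$ under which, at every level, each cell of $P$ is coupled with at most $b$ cells of $P'$. Then

$$\mathcal I_{\beta,\rho}(P')\le\mathcal I_{\beta,\rho}(P)+\log b.\tag{2.6}$$

Indeed, the marginals $Q,Q'$ of any joint law absolutely continuous with respect to $\pi$ satisfy $H_s(Q')\le H_s(Q)+\log b$. If $\beta<0$, take the optimal $Q'$ in (2.4) and combine it with the conditional law of $\pi$ given the second leaf. Data processing gives $D(Q\|P)\le D(Q'\|P')$, and (2.6) follows. If $\beta>0$, start from the optimal $Q$ and condition on the first leaf.

**(d)** Formula (2.2) makes sense for any positive $q_s$. If each level $s$ consists of $2^{h_s}$ equiprobable cells, then

$$\log\|P\|=\sum_{s=1}^m\Big(\frac1{q_s}-\frac1{q_{s+1}}\Big)h_s,\qquad q_{m+1}=1.\tag{2.7}$$

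Merging sibling cells in pairs lowers one $h_s$ and leaves the others unchanged. The norm responds to all such mergers in the same direction only if the coefficients in (2.7) have a common sign. This is the reason for the form (2.1).

## III. Dissection of measures and the second law

### A. The cost of a conversion

By a *contraction* we mean a 1-Lipschitz map. Let $\mu,\nu$ be probability measures with bounded supports in Euclidean spaces. We define $J_l(\nu|\mu)$ as the least $J$ for which there are positive measures $\mu_j$ and contractions $f_j$ such that

- $\mu=\mu_1+\dots+\mu_J$;
- the sum of the image measures $f_j\mu_j$ can be transported onto $\nu$ without moving any mass farther than $l$.

Mass is thus conserved exactly. The number $J_l$ is finite and does not increase with $l$. Its exponent is

$$w(\nu|\mu)=\limsup_{l\to0}\frac{\log J_l(\nu|\mu)}{\log(1/l)}.\tag{3.1}$$

If $\mu$ is a point mass, this is the upper box dimension of the support of $\nu$. If $\mu$ has no atoms, the pieces in all our constructions can be taken to be restrictions of $\mu$ to disjoint sets (Appendix D).

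Using the dyadic cascades of depth $N$, put

$$W_N(\nu|\mu)=\sup_{\beta,\rho}\big[\mathcal I_{\beta,\rho}(\nu)-\mathcal I_{\beta,\rho}(\mu)\big].\tag{3.2}$$

It is nonnegative, since $\rho$ may sit at level 0, and it is nondecreasing in $N$.

### B. The main theorem

**Theorem 1.** *For every $d$ and $\varepsilon>0$ there are constants $n_0$ and $C$ with the following property. Let $\mu$ and $\nu$ be any probability measures on unit cubes $[0,1)^{d_1}$ and $[0,1)^{d_2}$, where $d_1,d_2\le d$. Then for all $N\ge1$ and $n\ge n_0$,*

$$W_N(\nu|\mu)-2d\;\le\;\frac1n\log J_{2^{-N}}(\nu^n|\mu^n)\;\le\;W_N(\nu|\mu)+\varepsilon N+C.\tag{3.3}$$

*The lower bound holds for every $n\ge1$ and for arbitrary bounded supports.*

No scaling law is assumed, and the required number of copies depends neither on the measures nor on the resolution. The lower bound is a second law: no running entropy can grow by more than the logarithm of the number of pieces, up to a constant. The upper bound says that there is no further obstruction at leading order.

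*Proof of the lower bound.* A dissection into $J$ pieces yields a joint law of $(x,j,y)$ with $x\sim\mu$, $y\sim\nu$ and $|y-f_j(x)|\le2^{-N}$. Fix $j$ and let $x$ range over a cube of level $t\le N$. Then $y$ stays in a closed cube of side $3\cdot2^{-t}$, which meets at most $4^d$ dyadic cubes of level $t$. By (2.6), $W_N\le\log J+2d$. Applying this to $\mu^n$ and $\nu^n$ and using additivity gives the claim. ∎

We derive the upper bound from a statement about cascades, which will also give our single-copy results. It is proved in Appendices A–D.

**Proposition 1.** *Let $P,P'$ be cascades of depth $m$ with at most $2^L$ leaves each, where $L\ge1$. Suppose that each cell of $P'$ contains at most $2^\Lambda$ cells of the next level, and put*

$$W=\sup_{\beta,\rho}\,[\mathcal I_{\beta,\rho}(P')-\mathcal I_{\beta,\rho}(P)].$$

*Let $\mu$ on $\mathbb R^d$ and $\nu$ on some Euclidean space be the images of $P^n$ and $P'^n$ under bounded measurable maps $\phi$ and $\phi'$. Let $r_1\ge\dots\ge r_m$ be powers of 2 such that, for $1\le s\le m$:*

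1. *a dyadic cube of side $r_s$ meets the $\phi$-images of at most $B$ cells of level $s$;*
2. *the $\phi'$-image of a cell of level $s$ has diameter at most $r_s$.*

*Then for every $\varepsilon>0$ and all $n\ge n_0(m,\varepsilon)$,*

$$\log J_{r_m}(\nu|\mu)\le n(W+\Lambda+\varepsilon L)+md+\log B.\tag{3.4}$$

*Proof of the upper bound in Theorem 1.* Let $P,P'$ consist of the dyadic levels $\lceil sN/m\rceil$, $0\le s\le m$, of $\mu$ and $\nu$. Then $W\le W_N$, and we may take $L=dN$, $\Lambda=d(N/m+1)$ and $B=1$. The measure $\mu^n$ lives in dimension at most $nd$. Proposition 1, with $\varepsilon'$ in place of $\varepsilon$, bounds the middle term of (3.3) by

$$W_N+dN(1/m+\varepsilon')+d(m+1).$$

Choose $m$ large and $\varepsilon'$ small. ∎

## IV. Rényi's parameter and generalized dimensions

### A. Axioms for a dimension

Consider a real function $\delta$ defined on all probability measures on the cubes $[0,1)^d$, $d\ge1$. We impose the following axioms.

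1. *Additivity:* $\delta(\mu\times\nu)=\delta(\mu)+\delta(\nu)$.
2. *Cost of cutting:* $\delta(\nu)\le\delta(\mu)+w(\nu|\mu)$.
3. *Normalization:* $\delta=1$ for Lebesgue measure on $[0,1)$.

The second axiom is a geometric form of the inequality, discussed in Appendix C of [1], that an experiment with $J$ outcomes adds at most $\log J$ to the entropy. No mean-value formula is postulated.

Rényi dimensions need not exist as ordinary limits. We therefore call a *generalized limit* any linear functional $\operatorname{LIM}$, on bounded functions $F(N,\cdot)$ of $N$ and further parameters, such that

$$\operatorname{LIM}F\le\overline F:=\limsup_{N\to\infty}\ \sup F(N,\cdot).$$

Such a functional is positive and preserves constants. It averages over the parameters and over arbitrarily fine resolutions.

**Theorem 2.**

*(a) Axioms 1 and 2 hold if and only if $\delta(\mu)=\operatorname{LIM}\,\mathcal I_{\beta,\rho}(\mu)/N$ for some generalized limit in $(N,\beta,\rho)$.*

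*(b) Axioms 1–3 hold if and only if $\delta(\mu)=\operatorname{LIM}\,\mathcal I_q(\mu;N)/N$ for some generalized limit in $(N,q)$, $0\le q\le\infty$.*

*(c) In case (b) there is a Borel probability measure $\sigma$ on $[0,\infty]$ such that*

$$\delta(\mu)=\int\mathcal D_q(\mu)\,d\sigma(q)\tag{4.1}$$

*whenever $\mathcal D_q(\mu)$ exists and is continuous on $[0,\infty]$. Every $\sigma$ occurs.*

*Proof.* The displayed functionals satisfy the respective axioms, by additivity and the lower bound in Theorem 1.

Conversely, assume Axioms 1 and 2, and put $F_\mu=\mathcal I_{\beta,\rho}(\mu)/N$. Apply Axiom 2 to $\mu^n$ and $\nu^n$, use the upper bound in (3.3), and let $\varepsilon\to0$. This gives

$$\delta(\nu)-\delta(\mu)\le\overline{F_\nu-F_\mu}.$$

Taking products, we obtain

$$\sum_ic_i\,\delta(\mu_i)\le\overline{\textstyle\sum_ic_iF_{\mu_i}}$$

for integer coefficients. It extends to rational coefficients by homogeneity and to real ones by continuity. Hence $F_\mu\mapsto\delta(\mu)$ defines a linear functional on the span of the $F_\mu$, dominated by the sublinear functional $F\mapsto\overline F$. The Hahn–Banach theorem proves (a).

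For Lebesgue measure, (2.7) gives $F=\bar t/N$ with $\bar t=\sum_t t\rho_t$. Axiom 3 therefore says that $\operatorname{LIM}(1-\bar t/N)=0$. On $[0,1)^d$ we have $|H_\rho-H_N|\le d(N-\bar t)$, so

$$\big|F_\mu-\mathcal I_q(\mu;N)/N\big|\le d\,(1-\bar t/N),\qquad q=1/(1-\beta).$$

This proves (b).

The restriction of $\operatorname{LIM}$ to continuous functions of $q$ is a probability measure $\sigma$. The functions $q\mapsto\mathcal I_q(\mu;N)/N$ are monotone, so their convergence to a continuous limit is uniform. This gives (4.1). Any prescribed $\sigma$ is obtained by integrating against it and then taking a Banach limit in $N$. ∎

### B. Self-similar measures

Let $\mu=\sum_ip_iS_i\mu$, where $p_i>0$ and the finitely many $S_i$ are Euclidean similarities with ratios $c_i<1$. The open set condition [14] requires a nonempty bounded open set $U$ whose images $S_iU$ are disjoint subsets of $U$.

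**Theorem 3.** *If $\mu$ and $\nu$ are self-similar and satisfy the open set condition, then*

$$\lim_{l\to0}\frac{\log J_l(\nu|\mu)}{\log(1/l)}=\max_{0\le q\le\infty}\big[\mathcal D_q(\nu)-\mathcal D_q(\mu)\big]_+ .\tag{4.2}$$

In particular, two such measures can be converted into each other with $l^{-o(1)}$ pieces exactly when their generalized dimensions agree for all $q\ge0$.

*Proof.* Let $d$ bound both ambient dimensions. Read random letters until the product $c_v$ of their ratios first becomes at most $2^{-k}$. Let $p^{(k)}$ be the law of the resulting word $v$.

We first recall the standard computation of $\mathcal D_q$ [14]. For $q\ne1,\infty$, let $x\in[0,d]$ solve $\sum_ip_i^qc_i^{(1-q)x}=1$. The same equation holds for the stopped words, and $c_{\min}2^{-k}<c_v\le2^{-k}$. Hence $\mathcal I_q(p^{(k)})=kx+O(1)$ uniformly in $q$. Each set $S_v(\operatorname{supp}\mu)$ meets boundedly many cubes of side $2^{-k}$. The converse also holds, by comparing the volumes of the disjoint sets $S_vU$. Thus (2.6) gives, uniformly on $[0,\infty]$,

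$$\mathcal I_q(\mu;k)=\mathcal I_q(p^{(k)})+O(1)=k\mathcal D_q(\mu)+O(1).\tag{4.3}$$

The lower bound in (4.2) now follows from Theorem 1 with $n=1$.

For the upper bound, denote the right-hand side of (4.2) by $w_0$. Let $P$ be the cascade on sequences of independent stopped words whose level $s\le m$ records the first $s$ words. Define $P'$ in the same way from $\nu$. By (2.5) and (4.3),

$$W\le mkw_0+O(m),$$

and we may take $\Lambda=dk+O(1)$ and $L=m\Lambda$.

Interleave $n$ independent sequences, taking all their first words, then all their second words, and so on. The result is again a sequence of independent stopped words. Composing with the usual coding maps therefore sends $P^n$ to the single measure $\mu$, and $P'^n$ to $\nu$.

A cell of level $s$ corresponds to a similarity with ratio between $c_{\min}^{mn}2^{-snk}$ and $2^{-snk}$. Put $r_s=2^{a-snk}$, where $a$ is an integer such that $2^a$ exceeds the Euclidean diameters of both supports. Condition 2 of Proposition 1 then holds. The volume argument gives condition 1 with $B$ independent of $k$.

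Fix $m$, $\varepsilon$ and $n\ge n_0(m,\varepsilon)$, and let $k\to\infty$ in (3.4). Since $J_l$ is monotone in $l$, we get $w(\nu|\mu)\le w_0+d/m+\varepsilon d$. Here $m$ and $\varepsilon$ are arbitrary. ∎

### C. Self-affine measures

Fix an integer $c\ge1$. Let $V$ be the law of a digit $(a_1,\dots,a_d)$ with $a_s\in\{0,\dots,2^{sc}-1\}$, where no $a_s$ is almost surely maximal. We regard $V$ as a cascade of depth $d$ whose level $s$ records $a_1,\dots,a_s$. The *sponge* $\mu_V$ is the law of the point with coordinates

$$x_s=\sum_{i\ge1}a_s^{(i)}\,2^{-sci},$$

the digits $a^{(i)}$ being independent with law $V$. These are self-affine measures of Bedford–McMullen type [13].

**Theorem 4.**

*(a) For two sponges with the same $d$ and $c$, both limits below exist, and*

$$\lim_{l\to0}\frac{\log J_l(\nu|\mu)}{\log(1/l)}=\lim_{N\to\infty}\frac{W_N(\nu|\mu)}N .$$

*(b) Let $d=2$, or let $d\ge3$ be odd. There are sponges $\mu,\nu$ in $\mathbb R^d$ such that*

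$$w(\nu|\mu)=0,\qquad w(\mu|\nu)>0,$$

*although $\mathcal I_{\beta,\rho}(\mu)-\mathcal I_{\beta,\rho}(\nu)$ is bounded uniformly over all $N$, all $\beta$, and all $\rho$ with fewer than $d$ atoms. In particular, their generalized dimensions coincide for $0\le q\le\infty$.*

*Proof.* Put $M=c\,d!$. When $M$ divides $t$, the cube of level $t$ almost surely records exactly those $a_s^{(i)}$ with $sci\le t$.

(a) Let $mM$ divide $N$, and let $P,P'$ consist of the dyadic levels $sN/m$ of $\mu,\nu$. Interleaving $n$ digit sequences maps $P^n$ to $\mu$ and $P'^n$ to $\nu$. It sends distinct cells of level $s$ into the closures of distinct cubes of level $nsN/m$. Apply Proposition 1 with $B=3^d$, $L=dN$ and $\Lambda=dN/m$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives

$$w(\nu|\mu)\le W_N/N+d/m.$$

As $W_N$ is monotone and $m$ is arbitrary, $w(\nu|\mu)\le\liminf W_N/N$. The lower bound in Theorem 1 completes the proof.

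(b) Moving the atoms of $\rho$ down to multiples of $M$ changes an entropy by at most $dM$. For $\rho$ carried by such multiples, additivity over the digits gives

$$\mathcal I_{\beta,\rho}(\mu_V)=\sum_{i\ge1}\mathcal I_{\beta,\rho^{(i)}}(V),\tag{4.4}$$

where $\rho^{(i)}$ is the image of $\rho$ under $t\mapsto\min\{d,\lfloor t/(ci)\rfloor\}$.

We shall find digit laws $V,V'$ with three properties:

- $\mathcal I_{\beta,\rho}(V)\ge\mathcal I_{\beta,\rho}(V')$ for every running order;
- equality holds whenever one of $\rho_1,\dots,\rho_d$ vanishes;
- the difference is some $\gamma>0$ at a running order $(\beta^*,\rho^*)$.

Take $\mu=\mu_V$ and $\nu=\mu_{V'}$. The first property and (4.4) give $W_N(\nu|\mu)=O(1)$, so $w(\nu|\mu)=0$ by (a). The second gives the asserted agreement of entropies.

For the reverse conversion, let $dM$ divide $N$ and put weight $\rho_s^*$ at level $sN/d$. Then $\rho^{(i)}=\rho^*$ whenever $(d-1)N/d^2<ci\le N/d$. The remaining digits contribute nonnegative differences in (4.4). Hence

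$$w(\mu|\nu)\ge\gamma/(cd^2).\tag{4.5}$$

For $d=2$ take $c=1$ and, with rows indexed by $a_1$,

$$V=\frac1{12}\begin{pmatrix}1&2&3&0\\1&2&3&0\end{pmatrix},\qquad V'=\frac1{12}\begin{pmatrix}3&3&0&0\\1&1&2&2\end{pmatrix}.\tag{4.6}$$

The entries agree as multisets and the row sums agree, which gives the second property. The sum of the $q_2$-th powers in either row of $V$ is the average of the two corresponding sums for $V'$. Jensen's inequality for $x^{q_1/q_2}$ then gives the first property for both signs of $\beta$; the case $\beta=1$ follows by continuity.

Finally, $\beta^*=1$ and $\rho^*=(0,\frac12,\frac12)$ give $(q_1,q_2)=(\infty,2)$. Then $\|V\|=\sqrt{14}/12$ and $\|V'\|=\sqrt{18}/12$, so (4.5) reads $w(\mu|\nu)\ge\frac18\log\frac97$.

For odd $d$ and $e\in\{0,1\}^d$, let $U_e$ be the cascade with $2^{2s+e_s}$ equiprobable cells at level $s$. Let $V$ be the equal mixture of the $U_e$ with $\sum e_s$ odd, placed on disjoint cells of level 1. Let $V'$ be the same mixture with $\sum e_s$ even. Both can be written as digit laws with $c=d+3$.

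For $\beta<1$ put $z_s=2^{-\beta\rho_sq_1}$. By (2.7),

$$\|V\|^{q_1}-\|V'\|^{q_1}=2^{(1-d)q_1}\prod_{s=1}^d z_s^{2s}\,(z_s-1).$$

This vanishes if some $\rho_s$ with $s\ge1$ is zero. Otherwise it has the sign of $-\beta$, because $d$ is odd. All three properties follow, with $\beta=1$ again covered by continuity. ∎

In the example (4.6) the two measures have exactly the same box probabilities, up to order, at every scale $4^{-k}$. Nevertheless one conversion costs $l^{-o(1)}$ pieces and the reverse conversion costs a positive power of $1/l$. That carpets carry invariants finer than box counting is known [13,15]. Theorem 4(a) identifies the invariants that decide the cost of dissection.

## V. Final remarks

Our results give Rényi's parameter an operational meaning. It labels the obstructions to converting one measure into another, and the most restrictive obstruction fixes the cost. Orders below 1 arise from the need to produce the rare parts of the target. Orders above 1 arise from the need to find room for the rare parts of the source. Negative orders never enter, which agrees with the restriction to $q\ge0$ advocated in [1].

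The parameter must in general depend on the scale, and it can move in only one direction, towards Shannon's value at small scales. In this precise sense it runs like a coupling constant. For the self-similar measures of Theorem 3 the running can be ignored, and the generalized dimensions are complete for our processes. Theorem 4 shows that this completeness does not extend to multifractals in general.

The scope of these statements should be kept in mind. They concern leading exponents, and the dissection may change with the resolution. For arbitrary measures we use many copies; single-copy formulas are proved only for the two classes in Section IV. Axiom 2 asks for more than monotonicity under contractions, and we do not classify dimensions under that weaker requirement.

## Appendix A

In this appendix we construct the contractions. We use the notation of Proposition 1 in all four appendices.

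A *source measure* $\alpha$ is a measure absolutely continuous with respect to $P^n$. A *target measure* $\omega$ is a measure on the leaves of $P'^n$. We write $|\cdot|$ for total mass, and $\#_s$ for the number of level-$s$ cells charged by a measure or met by a set.

Choose a point $y_C$ in the $\phi'$-image of each target leaf $C$. A coupling has *cost* $J$ if it is a sum of $J$ measures, each concentrated on a set $\{(x,C):f(\phi(x))=y_C\}$ with $f$ a contraction. Costs add under sums, and multiplication by a bounded density does not increase the cost.

We first describe a pruning of $\omega$. As long as some cell of a level $s\ge1$ has positive remaining mass below $|\omega|/(2m\,\#_s(\omega))$, delete it. Here the thresholds refer to the original $\omega$. Each cell is deleted at most once, so at most half of the mass is lost. The resulting $\omega'\le\omega$ satisfies

$$|\omega'|\ge\frac{|\omega|}2,\qquad \omega'(C)\ge\frac{|\omega|}{2m\,\#_s(\omega)}\quad\text{for each level-}s\text{ cell }C\text{ that it charges}.\tag{A1}$$

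Order the leaves so that every cell is a consecutive block. For $0<p\le|\omega|/2$, the initial segment of $\omega'$ of mass $p$ is a measure $\omega_p\le\omega$ with

$$\#_s(\omega_p)\le1+2m\,\#_s(\omega)\,p/|\omega|.\tag{A2}$$

**Lemma A.** *Let $\alpha,\omega$ have the same positive mass, and put*

$$\kappa(\alpha,\omega)=\max_{0\le s\le m}\ \#_s(\omega)\max_{C\text{ of level }s}\frac{\alpha(C)}{|\alpha|}.$$

*Then they have a coupling of cost at most $10m\,2^{m(d+1)}\,2^{n\Lambda}B\,\kappa(\alpha,\omega)$.*

The proof adapts ideas from the interval and alias methods of random sampling [16].

*Proof.* Normalize both masses to 1 and put $A=2^{n\Lambda}B\kappa\ge1$. Call the dyadic cubes of side $r_s$ the *$s$-cubes*, and regard the whole space as the only 0-cube. If $a_s$ is the largest $\phi\alpha$-mass of an $s$-cube, then

$$a_s\,\#_{s+1}(\omega)\le A,\qquad 0\le s<m.$$

First consider probability measures $\tilde\alpha\le2\alpha$ and $\tilde\omega$, where every level-$s$ cell charged by $\tilde\omega$ has mass at least $1/(2m\,\#_s(\omega))$. Represent the cubes by nested half-open subintervals of $[0,1)$, with lengths equal to their $\phi\tilde\alpha$-masses. Represent the target cells in the same way using $\tilde\omega$.

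Put $k=\lceil4mA\rceil$. Couple the two copies of $[0,1)$ by $u\mapsto(u+j)/k$, with $j$ uniform in $\{0,\dots,k-1\}$. Within each $m$-cube, spread this coupling in proportion to $\tilde\alpha$.

For fixed $j$, the interval of an $s$-cube is mapped to an interval of length at most

$$2a_s/k\le1/(2m\,\#_{s+1}(\omega)).$$

It therefore meets at most two target cells of level $s+1$. Label each coupled pair by

- the integer $j$;
- for each $s<m$, which of these two cells is used;
- for each $1\le s\le m$, the parities of the $d$ integer coordinates of the source $s$-cube.

There are at most $5mA\,2^{m(d+1)}$ labels. For a fixed label, the source $s$-cube determines the target cell of level $s+1$. In particular, the label defines a map $f$ on a union of $m$-cubes, constant on each, with values among the $y_C$.

Suppose that two points of its domain first lie in different cubes at level $s+1$. These cubes have equal parities, so the points are at distance at least $r_{s+1}$. Their images lie in the $\phi'$-image of a single cell of level $s+1$, and so are at distance at most $r_{s+1}$. Thus $f$ is a contraction. Extending each coordinate by McShane's formula makes it a contraction on the whole space.

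For general $\omega$, write $\omega=\omega'+\omega''$ with $\omega'$ as in (A1). Choose a probability measure $\upsilon$ on the support of $\omega$ that gives each level-$s$ cell charged by $\omega$ a mass of at least $1/(m\,\#_s(\omega))$. One can average $m$ distributions, each uniform on the charged cells of one level.

The first construction couples $\alpha$ with $\omega''+|\omega'|\upsilon$. Thin this coupling so that its target marginal is $\omega''$. The unused source has mass $|\omega'|\ge1/2$. After normalization, the first construction couples it with $\omega'$. The sum of the two couplings proves the lemma. ∎

## Appendix B

Here we divide the leaves into a bounded number of classes. The first step is a version of the regularization used in discretized fractal geometry [17]. The second step treats arbitrarily small masses.

Fix $\eta\le1/2$ with $1/\eta$ a positive integer, and put

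$$T=nL,\qquad \tau=5T/\eta,\qquad \Gamma=\{0,\eta T,2\eta T,\dots,T\}^m,\qquad K=|\Gamma|,\qquad K'=K(K+2).$$

Both product cascades have at most $2^T$ leaves. From now on, "large $n$" means larger than a bound depending only on $m$ and $\eta$. Since $T\ge n$, any polynomial in $T$ with coefficients depending only on $m,\eta$ is then at most $2^{\eta T}$.

**Lemma B.** *The following hold for large $n$.*

*(i) Any set of leaves of $P^n$ splits into a class of mass at most $2^{T-\tau}$ and at most $K$ further classes $E$. For each of the latter, $R=P^n(\cdot\,|E)$ satisfies*

$$R(C)\le2^{-H_s(R)+4\eta T}\quad\text{for every cell }C\text{ of level }s.\tag{B1}$$

*(ii) Any set of leaves of $P'^n$ splits into at most $K'$ classes $F$. For each there is a distribution $R$ on the leaves of $P'^n$ with*

$$\#_s(F)\le2^{H_s(R)+4\eta T},\qquad D(R\|P'^n)\le\Big(1+\frac\eta4\Big)\log\frac1{P'^n(F)}.\tag{B2}$$

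*Proof.* Let $\xi$ be a measure on leaves with $|\xi|\le1$, all of whose positive masses are at least $2^{-\tau}$. We claim that its support splits into at most $K$ sets $E$, each with a profile $g\in\Gamma$ such that

$$\#_s(E)\le2^{g_s+2\eta T},\qquad \xi(C\,|E)\le2^{-g_s+2\eta T}\quad\text{for }C\text{ of level }s.\tag{B3}$$

Let $\zeta$ be the part of $\xi$ not yet assigned. Sort its leaves by the integers $k_s=\lfloor-\log\zeta(C_s)\rfloor$, $1\le s\le m$, where $C_s$ is the level-$s$ cell containing the leaf. The heaviest of the resulting sets, $E_0$, has mass at least $|\zeta|(\tau+1)^{-m}$. Moreover $\#_s(E_0)\le2^{k_s+1}|\zeta|$ and $\xi(C\cap E_0)\le2^{-k_s}$. Hence

$$\xi(C\,|E_0)\le2(\tau+1)^m/\#_s(E_0).$$

Remove $E_0$ and repeat. After at most $\lceil(\tau+1)^{m+1}\rceil$ steps the remaining mass is below $2^{-\tau}$, and so it is zero.

Give each removed set the profile obtained by rounding $\log\#_s(E_0)$ down to a multiple of $\eta T$, and unite the sets with equal profiles. This proves (B3). Note that (B3) implies

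$$|H_s(\xi(\cdot\,|E))-g_s|\le2\eta T.$$

Call a leaf *light* if its mass is below $2^{-\tau}$. Applying the claim to the other leaves proves (i), the light leaves forming the exceptional class. It also proves (ii) for the leaves that are not light, with $R=P'^n(\cdot\,|F)$.

For a light target leaf $y$, let $\Gamma(y)$ consist of those $g\in\Gamma$ for which some distribution $R$, carried by leaves at least as heavy as $y$, has $H_s(R)\ge g_s-2\eta T$ for all $s$. The sets $\Gamma(y)$ are nested, so they sort the light leaves into at most $K+1$ groups. Apply the claim to the uniform distribution on each group.

Let $F$ be a resulting class, with profile $g$ and mass $p=P'^n(F)$. The uniform distribution on $F$ shows that $g\in\Gamma(y)$ for the lightest leaf of $F$. Since $\Gamma(y)$ is constant on $F$, the same holds for the heaviest leaf, whose mass is at least $p2^{-T}$. The corresponding $R$ satisfies the first inequality in (B2), and

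$$D(R\|P'^n)\le T+\log(1/p).$$

Finally $\log(1/p)\ge\tau-T\ge4T/\eta$, which gives the second inequality. ∎

## Appendix C

In this appendix the inequalities between running entropies are converted into measures. The first lemma is the only place where the definition of $W$ is used, apart from $W\ge0$.

**Lemma C1.**

*(i) For every distribution $R$ on the leaves of $P'^n$ there is a distribution $Q$ on the leaves of $P$ such that, for all $s$,*

$$nD(Q\|P)\le D(R\|P'^n),\qquad nH_s(Q)\ge H_s(R)-nW.$$

*(ii) For every distribution $R$ on the leaves of $P^n$ there is a distribution $Q'$ on the leaves of $P'$ such that, for all $s$,*

$$nD(Q'\|P')\le D(R\|P^n),$$

$$nD(Q'\|P')+nH_s(Q')\le D(R\|P^n)+H_s(R)+nW.$$

*Proof.* The functions $D$ and $-H_s$ are continuous and convex. So is $D+H_s$, which is a linear function minus the conditional entropy $H_m-H_s$. Each assertion therefore asks for a point of a simplex at which $m+1$ continuous convex functions are all nonpositive.

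If there is no such point, the minimax theorem gives a nonnegative combination of these functions that is positive on the whole simplex. By compactness we may take all its weights positive. Normalize them so that the divergence constraint has weight $\lambda>0$ and the other weights form a probability vector $\rho$.

In case (i), put $\beta=-1/\lambda$. For every $Q$ we then have

$$n\big[H_\rho(Q)+D(Q\|P)/\beta\big]+nW<H_\rho(R)+D(R\|P'^n)/\beta\le n\,\mathcal I_{\beta,\rho}(P'),$$

by (2.4) and additivity. Maximizing over $Q$ contradicts the definition of $W$.

In case (ii), put $\beta=1/(1+\lambda)$. For every $Q'$ we have

$$n\big[H_\rho(Q')+D(Q'\|P')/\beta\big]>H_\rho(R)+D(R\|P^n)/\beta+nW\ge n\,\mathcal I_{\beta,\rho}(P)+nW.$$

Minimizing over $Q'$ gives the same contradiction. ∎

Taking $R=P'^n$ in (i) forces $Q=P$. Hence

$$H_s(P')\le H_s(P)+W.\tag{C1}$$

For a distribution on at most $2^L$ points, the information of a random point exceeds $L+u$ with probability at most $2^{-u}$. Its second moment is therefore at most $10L^2$. Let $\widetilde Q$ be a product of $n$ distributions on the leaves. By Chebyshev's inequality, the cells $C_s$ containing a $\widetilde Q$-random leaf satisfy

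$$|\log\widetilde Q(C_s)+H_s(\widetilde Q)|\le\eta T\quad\text{for all }s,\tag{C2}$$

except with probability at most $10m/(\eta^2n)$.

**Lemma C2.** *For large $n$ and every distribution $Q$ on the leaves of $P$, there is a distribution $\widehat Q$ on the leaves of $P^n$ such that*

$$\widehat Q\le\frac{16}\eta\,2^{(1-\eta/2)nD(Q\|P)}\,P^n,$$

$$\widehat Q(C)\le2^{-nH_s(Q)+4\eta T},\qquad \#_s(\widehat Q)\le2^{nH_s(Q)+4\eta T}$$

*for all $s$ and all cells $C$ of level $s$. The same holds for $P'$.*

*Proof.* Put $k=\lceil\eta n\rceil$ and $\widetilde Q=Q^{n-k}\times P^k$. Then $|H_s(\widetilde Q)-nH_s(Q)|\le2\eta T$.

Under $\widetilde Q$, the variable $X=\log(\widetilde Q/P^n)$ has mean at most $(1-\eta)nD(Q\|P)$, and its negative part has mean at most 1. Markov's inequality for its positive part shows that

$$X\le(1-\eta/2)\,nD(Q\|P)+2$$

with probability at least $\eta/2$. For large $n$, this event and (C2) hold together with probability at least $\eta/4$. Let $\widehat Q$ be $\widetilde Q$ conditioned on their intersection. The three bounds follow. ∎

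## Appendix D

We now prove Proposition 1. Take $\eta\le\varepsilon/10$, and define $p_0<1/4$ by

$$\frac{16}\eta\,p_0^{\eta/4}=\frac1{2K'}.$$

Let $G$ and $G'$ be the sets of leaves satisfying (C2) for $P^n$ and $P'^n$ respectively. For large $n$ their complements $E_*$ and $F_*$ have mass at most $p_0$. Split $E_*$ and $F_*$ into classes by Lemma B.

Call a pair $(\alpha,\omega)$ of equal mass *admissible* if

$$\kappa(\alpha,\omega)\le2^{nW+9\eta T}.$$

A distribution on source leaves is regarded as a source measure by spreading it in proportion to $P^n$ within each leaf. The proof has four steps.

**a) Producing the rare part of the target.** Let $F\subset F_*$ be a class of mass $p$, and take $R$ from (B2). Let $Q$ be given by Lemma C1(i), and put $\alpha=p\,\widehat Q$. Since $(1-\eta/2)(1+\eta/4)\le1-\eta/4$, Lemma C2 gives

$$\alpha\le\frac{16}\eta\,p^{\eta/4}P^n\le P^n/K'.$$

Also

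$$\kappa(\alpha,P'^n|_F)\le\max_s2^{H_s(R)-nH_s(Q)+8\eta T}\le2^{nW+8\eta T},$$

so this pair is admissible. Couple it by Lemma A and sum over the classes. We obtain a measure $\pi_2$ on pairs whose target marginal is $P'^n|_{F_*}$ and whose source marginal is at most $P^n$.

**b) Placing the rare part of the source.** The exceptional class in Lemma B(i) has mass at most $2^{-T}/K'$. Pair it with the same mass on the heaviest target leaf. This pair is admissible and uses at most $P'^n/K'$.

Let $E$ be any other class, with mass $p$ and conditional law $R$. Then $D(R\|P^n)=\log(1/p)$. Take $Q'$ from Lemma C1(ii), and put

$$\Delta=nD(Q'\|P')\le\log(1/p),\qquad r=\frac\eta{16K'}\,2^{-(1-\eta/2)\Delta}.$$

Lemma C2 gives $r\widehat{Q'}\le P'^n/K'$. The choice of $p_0$ gives $r\ge2p$. By (A2) there is therefore a measure $\omega\le r\widehat{Q'}$ of mass $p$ with

$$\#_s(\omega)\le1+\frac{32mK'}\eta\,2^{\Delta-\log(1/p)+nH_s(Q')+4\eta T}\le2^{H_s(R)+nW+5\eta T}.$$

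The last inequality uses Lemma C1(ii) and $W\ge0$. Together with (B1), it shows that $(P^n|_E,\omega)$ is admissible.

Couple these pairs by Lemma A and sum. We obtain a measure $\pi_1$ whose source marginal is $P^n|_{E_*}$ and whose target marginal is at most $P'^n$.

**c) Reconciling the two constructions.** The measures $\pi_1$ and $\pi_2$ may use the same mass twice. We remove the overlap by a fractional form of the Mendelsohn–Dulmage argument [18].

For $v:F_*\to[0,1]$, define

$$u=1-\frac{d(v\pi_2)_{\rm source}}{dP^n}\ \text{ on }E_*,\qquad v'=1-\frac{d(u\pi_1)_{\rm target}}{dP'^n}\ \text{ on }F_*.$$

Both functions take values in $[0,1]$. The map $v\mapsto v'$ is an affine map of a finite-dimensional cube into itself, so it has a fixed point.

At that point put $\pi=u\pi_1+v\pi_2$. Its marginals equal $P^n$ on $E_*$ and $P'^n$ on $F_*$. They are at most $P^n$ on $G$ and at most $P'^n$ on $G'$. Its total mass is at most $2p_0\le1/2$.

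**d) Coupling the remainder.** The unused source $\alpha$ and unused target $\omega$ have the same mass, which is at least $1/2$. They are carried by $G$ and $G'$. By (C2) and (C1),

$$\kappa(\alpha,\omega)\le2\max_s2^{n[H_s(P')-H_s(P)]+2\eta T}\le2^{nW+2\eta T+1}.$$

So this pair is admissible too. Adding its coupling to $\pi$ gives an exact coupling of $P^n$ with the leaf distribution of $P'^n$.

We have used Lemma A at most $2K'+1$ times. For large $n$ the total cost is therefore at most

$$(2K'+1)\,10m\,2^{m(d+1)}\,2^{n\Lambda}B\,2^{nW+9\eta T}\le B\,2^{\,n(W+\Lambda+\varepsilon L)+md}.$$

The $\phi$-images of the source marginals of the summands dissect $\mu$. Their images under the contractions add up to $\sum_CP'^n(C)\,\delta_{y_C}$. By condition 2 this can be transported onto $\nu$ within distance $r_m$, which proves (3.4). ∎

Each contraction is constant on every cube of side $r_m$ charged by its piece. Thus only the masses of the pieces in these cubes matter. If $\mu$ has no atoms, the same masses can be realized by disjoint Borel sets, as asserted in Section III.
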